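# A two-way heterogeneity model with exponentially many spurious likelihood maxima

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-way heterogeneity model gives each of the $p$ nodes of a dynamic network a static and a dynamic parameter. Its likelihood is known to have a unique maximizer in a neighbourhood of the truth, whose radius decays exponentially with the size of the parameters. We determine how far this neighbourhood can be enlarged. When $p\to\infty$ and the parameters are at most a small multiple of $\log p$, uniqueness holds in an $\ell_\infty$ ball whose radius is an absolute constant. No radius of larger order is possible. We construct true parameters, bounded by a very large constant, for which the correctly specified likelihood has $2^{cp}$ spurious local maxima within a bounded distance of the truth, with high probability and for any number of snapshots. Each attracts gradient descent and misestimates both parameters of 99% of the nodes. The construction rests on an embedding of planar circuits into the model. For arbitrary data with polynomially many snapshots, we also show that maximizing the likelihood is NP-hard.

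**Keywords**: Dynamic networks, Local maxima, Maximum likelihood estimation, NP-hardness.

## 1 Introduction

Models with node-specific parameters are a standard tool for describing heterogeneous networks. For a single network the leading example is the $\beta$-model [2], whose log-likelihood is concave. Concavity can be lost when ties depend on their past, as in structured versions of the autoregressive network model [4]. One then has to ask whether a solution of the likelihood equations is the right one.

Jiang, Leng, Yan, Yao and Yu [3] introduced the two-way heterogeneity model (TWHM) and gave a local answer. Let $\kappa_0$ and $\kappa_1$ be the largest absolute values of the static and dynamic parameters, and suppose that $n\ge2$ transitions are observed. They assume an upper bound on the dynamic parameters and that $\kappa_0+\kappa_1\le c\log(np)$. They show that the negative log-likelihood is then convex in an $\ell_\infty$ ball of radius of order $e^{-4\kappa_0-4\kappa_1}$ around the truth, and they construct a moment estimator that falls in this ball. They also find indefinite Hessians numerically, and regard the global maximum likelihood estimator (MLE) as out of reach. In a later model with homophily, Jiang, Yao and Yu [5] avoid the non-convex likelihood by changing the loss.

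An indefinite Hessian, however, implies neither a second local optimum nor computational hardness. To our knowledge, neither has been established for TWHM. Our contributions are as follows.

- We construct a TWHM with bounded parameters whose likelihood has, with high probability, exponentially many spurious local maxima. The log-likelihood is strongly concave near each of them, and they persist as $n\to\infty$. The example satisfies the assumptions of [3], so the local uniqueness proved there has no global version under those assumptions.

- We identify the order of the largest radius of uniqueness. For $p\to\infty$ and $\kappa_0+\kappa_1\le c\log p$, the radius $e^{-4\kappa_0-4\kappa_1}$ can be replaced by an absolute constant. By our example it cannot be replaced by anything that diverges.

- For arbitrary data with $n$ polynomial in $p$, we show that the log-likelihood ratio of TWHM against the $\beta$-model is NP-hard to approximate within a factor $p^{1-\epsilon}$.

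- The example uses a general embedding theorem. Although all pairs are observed and their parameters are additive, suitable node types make the expected loss reproduce a stable equilibrium of any planar circuit of sparse ties.

Bad local maxima of a correctly specified likelihood are known for Gaussian mixtures [6], where widely separated components are also the key device. Exponentially many spurious minima occur in matrix completion with designed observation patterns [9]. These problems have label or sign symmetries. TWHM has neither, and offers no observation pattern to design. Our circuit uses connectivity to obtain a coupling coefficient outside the range of its components. That idea comes from thermopiles and from the theory of composites, where it reverses the sign of the Hall coefficient [1].

Section 2 recalls the model and describes its expected loss. Section 3 states the main results, and Section 4 the embedding theorem. Section 5 concludes. All proofs are in Appendix A.

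## 2 Two-way Heterogeneity Model

Node $i$ has a parameter $\theta_i=(\beta_{i,0},\beta_{i,1})\in\mathbb R^2$. For $z=(x,y)$ put
$$
P_{01}(z)=\frac{e^x}{1+e^x+e^y},\qquad P_{10}(z)=\frac1{1+e^x+e^y},\qquad \rho(z)=\frac{e^y}{1+e^x+e^y},
$$
and let $P_{00}=1-P_{01}$, $P_{11}=1-P_{10}$.

**Definition 1** (TWHM [3]). The sequences $(X_{i,j}^t)_{t=0}^n$, $1\le i<j\le p$, are independent stationary Markov chains on $\{0,1\}$ with transition probabilities $P_{uv}(\theta_i+\theta_j)$.

The stationary probability of a tie is $\pi(z)=e^x/(1+e^x)$, and $\rho(z)$ is the lag-one autocorrelation. As in [3], the loss is the normalized negative log-likelihood given $\mathbf X^0$:
$$
l(\theta)=\frac1p\sum_{i<j}\ell_{ij}(\theta_i+\theta_j),\qquad \ell_{ij}(z)=-\frac1n\sum_{t=1}^n\log P_{X_{i,j}^{t-1}X_{i,j}^t}(z).
$$

Let $\theta^*$ be the true parameter and $f=(1-\pi)P_{01}=\pi P_{10}$. Write $\mathrm{kl}$ for the Bernoulli Kullback–Leibler divergence. For an error $\delta=(\xi,\eta)$, define $\varphi(\delta;z)\ge0$ by
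$$
f(z)\varphi(\delta;z)=\{1-\pi(z)\}\,\mathrm{kl}\{P_{01}(z),P_{01}(z+\delta)\}+\pi(z)\,\mathrm{kl}\{P_{10}(z),P_{10}(z+\delta)\}.
$$
It vanishes only at $\delta=0$. With $\delta_i=\theta_i-\theta_i^*$, we have for every $n$
$$
\mathcal L(\theta):=\mathrm El(\theta)-\mathrm El(\theta^*)=\frac1p\sum_{i<j}f(\theta_i^*+\theta_j^*)\,\varphi(\delta_i+\delta_j;\theta_i^*+\theta_j^*).\tag{2.1}
$$
Thus $f$ is the weight of a pair and $\varphi$ is the shape of its loss. The shape is controlled uniformly in $z$.

**Lemma 1.** *Let $Q(\delta)=\delta^\top\nabla^2\varphi(0;z)\delta$. The following hold uniformly in $z\in\mathbb R^2$.*

*(i) $\varphi(\cdot\,;z)$ and its derivatives up to order three are bounded on bounded sets.*

*(ii) $Q(\delta)\ge\rho(z)^2|\delta|^2/3$.*

*(iii) For an absolute constant $r_1>0$, $\langle\nabla\varphi(\delta;z),\delta\rangle\ge Q(\delta)/2$ whenever $|\delta|\le r_1$.*

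We need three limiting shapes. Let $\chi(u)=e^u-1-u$. For $\rho\in[0,1)$ put
$$
\varphi_\rho(\xi,\eta)=\chi\{\xi-L(\eta)\}+\frac{L(\eta)-\rho\eta}{1-\rho},\qquad L(\eta)=\log(1-\rho+\rho e^\eta).
$$

**Lemma 2.** *The following limits hold, those of $\varphi$ in $C^2$ on bounded sets.*

*(i) If $z=(x,\operatorname{logit}\rho)$ and $x\to-\infty$, then $\varphi\to\varphi_\rho$ and $e^{-x}f\to1-\rho$.*

*(ii) If $z=(0,y)$ and $y\to-\infty$, then $\varphi\to4\log\cosh(\xi/2)$ and $f\to1/4$.*

*(iii) If $z=(0,y)$ and $y\to\infty$, then $\varphi\to\chi(\xi-\eta)+\chi(-\eta)$ and $e^yf\to1/2$.*

## 3 Local and Global Likelihood Estimation

We write $|\cdot|$ for the Euclidean norm in a fixed dimension, and $\|\cdot\|_2$ for the Euclidean or spectral norm in dimension $2p$. We put $\|\theta\|_\infty=\max_i|\theta_i|$, which is within a factor $\sqrt2$ of the usual norm, and denote its closed balls by $B_\infty(\theta,r)$. Positive constants $c,C$ may change between occurrences. A local minimum is *nondegenerate* if its Hessian is positive definite.

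### 3.1 Uniqueness of the local MLE

**Theorem 1.** *There are absolute constants $r_0,c>0$ with the following property. Let $n\ge1$ and $\|\theta^*\|_\infty\le c\log p$. Then, with probability tending to one as $p\to\infty$, $l$ has exactly one stationary point in $B_\infty(\theta^*,r_0)$. It is a nondegenerate local minimum and lies in $B_\infty(\theta^*,p^{-1/4})$.*

For small $c$ this point is the local MLE of [3]. The proof does not require convexity in the whole ball. It uses Lemma 1(iii), by which the expected loss increases along rays from the truth.

### 3.2 Existence of spurious local MLEs

Our main result shows that Theorem 1 fails for a larger constant radius.

**Theorem 2.** *There are absolute constants $\kappa,R,\mu,r,c>0$, and for every sufficiently large $p$ a parameter $\theta^*$ with $\|\theta^*\|_\infty\le\kappa$, such that the following holds for every $n\ge1$. With probability at least $1-e^{-cp}$, the loss $l$ has at least $2^{cp}$ local minima in $B_\infty(\theta^*,R)$, at mutual $\ell_\infty$ distance at least one. Each such minimum $\bar\theta$ has these properties.*

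*(i) $\nabla^2l\succeq\mu\mathbf I$ on $B_\infty(\bar\theta,r)$. Gradient descent with a constant step size at most $c$, started anywhere in this ball, converges to $\bar\theta$.*

*(ii) $l(\bar\theta)\ge l(\theta^*)+cp$.*

*(iii) For at least 99% of the nodes, $\bar\beta_{i,0}\le\beta^*_{i,0}-1$ and $\bar\beta_{i,1}\le\beta^*_{i,1}-1$.*

*The same conclusions hold for $\mathrm El$.*

Since $\theta^*$ is bounded, it meets the assumptions of [3] for large $p$, and the local MLE studied there is consistent. Theorem 2 shows that this estimator cannot be recognized by a vanishing gradient, local strong convexity and stability under nearby restarts. Exponentially many inconsistent solutions pass all three checks. The exponential order is the largest possible, because $B_\infty(\theta^*,R)$ contains at most $C^p$ points at mutual distance at least one.

The proof has three steps.

1. We find a planar circuit of sparse ties whose energy has a spurious minimum (Proposition 1).
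2. We embed it in a TWHM with finitely many node types. We add one type whose nodes have two stable fits when the others are at the spurious minimum (Theorem 4).
3. We give this type to a small fraction of the nodes, and show that every combination of their fits survives the sampling noise.

### 3.3 A circuit with a spurious minimum

**Definition 2.** A *circuit* is a finite connected loopless planar graph with two adjacent terminals $s,t$. Each edge $e=(u,v)$ has an orientation, a weight $w_e>0$ and a label $\rho_e\in(0,1)$. The *energy* of potentials $q_v\in\mathbb R^2$, with $q_s=0$, is
$$
\mathcal E(q)=\sum_{e=(u,v)}w_e\,\varphi_{\rho_e}(q_u-q_v).
$$

**Proposition 1.** *There is a circuit whose energy has a nondegenerate local minimum $q^\circ$ at which both coordinates of $-q_t^\circ$ exceed 3.*

The mechanism is a feedback loop. If the density of a sparse pair is much overestimated, the fitted chain creates ties too often, and raising its persistence improves the fit. The error sustains itself if the rest of the circuit responds to higher persistence by pushing the density up strongly enough. For one edge, the strength of this response is the coefficient $\sigma$ in
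$$
\delta^\top\nabla^2\varphi_\rho(0)\delta=(\xi-\rho\eta)^2+\rho\eta^2=\frac{\xi^2}{1+\rho}+\rho(1+\rho)(\eta-\sigma\xi)^2,\qquad\sigma=\frac1{1+\rho}.\tag{3.1}
$$
Our argument needs $\sigma>1$, which no single edge provides. A cell with four vertices has an effective coefficient close to $\frac9{10}-\frac35+\frac9{10}=\frac65$.

### 3.4 Computing the global MLE

Letting all $\beta_{i,1}\to-\infty$ gives independent snapshots from the $\beta$-model. Let $\mathrm{LR}\ge0$ be the supremum of the log-likelihood $-np\,l$ over TWHM, minus its supremum over this submodel.

**Theorem 3.** *Fix $\epsilon\in(0,1)$. Given arbitrary networks $\mathbf X^0,\dots,\mathbf X^n$, with $n$ bounded by a polynomial in $p$, it is NP-hard to find a number in $[p^{-(1-\epsilon)}\mathrm{LR},\mathrm{LR}]$. It is also NP-hard to compute $\mathrm{LR}$ with additive error at most one.*

The data in this theorem need not come from the model. The reduction encodes cliques by nonnegative rank-one matrices, an idea that goes back to Motzkin and Straus [7].

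## 4 An Embedding Theorem for Planar Circuits

Consider node classes $k=1,\dots,K$, with true parameters $\vartheta_k\in\mathbb R^2$ and proportions $m_k>0$. Put
$$
F_{kk'}(\delta)=f(\vartheta_k+\vartheta_{k'})\varphi(\delta;\vartheta_k+\vartheta_{k'}),\qquad G(\delta_1,\dots,\delta_K)=\frac12\sum_{k,k'}m_km_{k'}F_{kk'}(\delta_k+\delta_{k'}).
$$
By (2.1), $G$ is the limit of $\mathcal L/p$ when errors are constant within classes.

**Theorem 4.** *Let $q^\circ$ be a nondegenerate local minimum of the energy of a circuit. There are finitely many classes $(\vartheta_k,m_k)$ and errors $\bar\delta_k$ with the following properties.*

*(i) $\bar\delta$ is a nondegenerate local minimum of $G$.*

*(ii) $A_k:=\sum_{k'}m_{k'}\nabla^2F_{kk'}(\bar\delta_k+\bar\delta_{k'})$ is positive definite for each $k$.*

*(iii) One class has $m_k\ge0.999$ and $|\bar\delta_k-q_t^\circ|\le1$.*

*(iv) If the first coordinate of $-q^\circ_t$ exceeds 3, there is a further type $\vartheta_0$ for which $q\mapsto\sum_{k\ge1}m_kF_{0k}(q+\bar\delta_k)$ has two nondegenerate local minima $q^+,q^-$ with $|q^+-q^-|\ge2$.*

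The difficulty is that pairs cannot be deleted or weighted individually. We draw the circuit in the parameter plane and place node types along the drawing and its reflection through the origin. Class sizes vary exponentially along one direction, chosen so that the total weight between two classes decays exponentially in $|\vartheta_k+\vartheta_{k'}|$. When the drawing is magnified, its arcs become rigid wires, small gaps in the arcs become circuit edges, and all other pairs become negligible.

## 5 Summary and Discussion

For $p\to\infty$ and parameters of size at most $c\log p$, the radius within which the TWHM likelihood equations are guaranteed a unique solution is of constant order. Beyond it there can be exponentially many stable solutions, even under correct specification. A guarantee for gradient descent covering all bounded parameters must therefore depend on the initial value, as the guarantee in [3] does.

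The constants $\kappa$ and $R$ in Theorem 2, and the value of $p$ from which it applies, are very large, and we have not optimized them. The theorem does not show that spurious maxima occur under moderate heterogeneity, or that a particular default initial value fails. The smallest $\kappa$ at which they appear is an open question. So is the validity of Theorem 3 for fixed $n$.

## References

1. Briane, M. and Milton, G. W. (2009). Homogenization of the three-dimensional Hall effect and change of sign of the Hall coefficient. *Arch. Ration. Mech. Anal.* 193.
2. Chatterjee, S., Diaconis, P. and Sly, A. (2011). Random graphs with a given degree sequence. *Ann. Appl. Probab.* 21.
3. Jiang, B., Leng, C., Yan, T., Yao, Q. and Yu, X. (2023). A two-way heterogeneity model for dynamic networks. arXiv:2305.12643.
4. Jiang, B., Li, J. and Yao, Q. (2023). Autoregressive networks. *J. Mach. Learn. Res.* 24.
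5. Jiang, B., Yao, Q. and Yu, X. (2026). Dynamic networks with node heterogeneity and homophily. arXiv:2608.07175.
6. Jin, C., Zhang, Y., Balakrishnan, S., Wainwright, M. J. and Jordan, M. I. (2016). Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. *NeurIPS*.
7. Motzkin, T. S. and Straus, E. G. (1965). Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.* 17.
8. Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
9. Yalcin, B., Zhang, H., Lavaei, J. and Sojoudi, S. (2021). Factorization approach for low-complexity matrix completion problems: exponential number of spurious solutions and failure of gradient methods. arXiv:2110.10279.
10. Zuckerman, D. (2007). Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory Comput.* 3.

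## Appendix A. Technical proofs

### A.1 Some technical lemmas

We repeatedly use the fact that nondegenerate local minima persist under small $C^2$ perturbations. Also, each $\log P_{uv}$ is a difference of log-sum-exp functions. Hence the derivatives of $\ell_{ij}$ of orders one to three are bounded on $\mathbb R^2$ by an absolute constant, whatever $n$ and the data.

**Lemma 3.** *For fixed $\theta$ and $u\in(0,1)$, with probability at least $1-Cpe^{-cpu^2}$,*
$$
\|\nabla l(\theta)-\nabla\mathcal L(\theta)\|_\infty\le u,\qquad\|\nabla^2l(\theta)-\nabla^2\mathcal L(\theta)\|_2\le u.
$$

*Proof.* The first bound follows from Hoeffding's inequality. For the second we use the matrix Bernstein inequality [8]: independent centred symmetric $d\times d$ matrices with $\|Z_a\|_2\le b$ and $\|\sum\mathrm EZ_a^2\|_2\le v$ satisfy
$$
P\Big(\Big\|\sum Z_a\Big\|_2\ge u\Big)\le2d\exp\{-u^2/(2v+2bu/3)\}.
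$$
Here the summands are $p^{-1}(e_i+e_j)(e_i+e_j)^\top\otimes(\nabla^2\ell_{ij}-\mathrm E\nabla^2\ell_{ij})$, so $b,v\le C/p$. ∎

**Lemma 4.** *There are absolute constants $c_1\ge c_2>0$ with the following property. Suppose that $\mu\in(0,1]$, $\nabla^2l(\theta^\circ)\succeq2\mu\mathbf I$ and $\|\nabla l(\theta^\circ)\|_\infty\le c_2\mu^3$. Then $\nabla^2l\succeq\mu\mathbf I$ on $B=B_\infty(\theta^\circ,c_1\mu)$, and $l$ has exactly one stationary point $\bar\theta$ in $B$. It satisfies*
$$
\|\bar\theta-\theta^\circ\|_\infty\le C\mu^{-2}\|\nabla l(\theta^\circ)\|_\infty.
$$
*Gradient descent with step size $h\le c_1$, started in $B_\infty(\theta^\circ,c_2\mu^3)$, converges to $\bar\theta$. The same holds for $\mathcal L$.*

*Proof.* The Hessian has norm at most $C$, and its off-diagonal $2\times2$ blocks have norm at most $C/p$. Moreover $\|\nabla^2l(\theta)-\nabla^2l(\theta')\|_2$ and $\|\nabla l(\theta)-\nabla l(\theta')\|_\infty$ are at most $C\|\theta-\theta'\|_\infty$. This gives strong convexity on $B$ for small $c_1$, and hence uniqueness.

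Let $g^k$ be the gradient at the $k$th iterate, and $b=\|g^0\|_\infty\le Cc_2\mu^3$. While the iterates stay in $B$, we have $g^{k+1}=(\mathbf I-hV_k)g^k$, where $V_k$ is an average of Hessians and $\mu\mathbf I\preceq V_k\preceq h^{-1}\mathbf I$. Thus $\|g^k\|_2\le(1-h\mu)^k\sqrt p\,b$. Separating the diagonal block of $V_k$ gives
$$
|g_i^{k+1}|\le(1-h\mu)|g_i^k|+Ch(1-h\mu)^kb.
$$
The total movement $h\sum_k|g_i^k|$ of node $i$ is therefore at most $C\mu^{-2}b$. For small $c_2$, induction shows that the iterates stay in $B$ and converge to a stationary point. Starting from $\theta^\circ$ gives the stated bound. ∎

**Lemma 5.** *Let $a_1>3$ and $a_2\in\mathbb R$. There are $\rho_o\in(0,1)$ and $w_o>0$ for which*
$$
\Phi(\xi,\eta)=\varphi_{\rho_o}(\xi+a_1,\eta+a_2)+4w_o\log\cosh(\xi/2)+\chi(\xi-\eta)+\chi(-\eta)
$$
*has two nondegenerate local minima at distance more than 2.*

*Proof.* We first record the derivatives of $\varphi_\rho$. Put $r=L'(\eta)$ and $E=e^{\xi-L(\eta)}$. Then
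$$
\operatorname{logit}r=\eta+\operatorname{logit}\rho,\qquad E=e^\xi\frac{1-r}{1-\rho},\qquad\nabla\varphi_\rho=\Big(E-1,\ \frac{r-\rho}{1-\rho}-r(E-1)\Big).\tag{A.1}
$$

Consider $\psi(\eta)=\Phi(0,\eta)$ as $\rho_o\to0$. On bounded sets it converges in $C^2$ to $\chi(a_1)+2\chi(-\eta)$, so it has a nondegenerate local minimum near zero.

Now use the shifted variable $\operatorname{logit}r=\eta+a_2+\operatorname{logit}\rho_o$. By (A.1), $\psi'$ converges in $C^1$, locally in this variable, to $2+2r-e^{a_1}r(1-r)$. This quadratic is negative at $r=1/2$, as $e^{a_1}>12$, and positive at $r=1$. It has a root in between with positive slope. This gives a second nondegenerate local minimum of $\psi$, which tends to infinity as $\rho_o\to0$.

Fix a small $\rho_o$. At $1/w_o=0$ the equations $w_o^{-1}\partial_\xi\Phi=0$, $\partial_\eta\Phi=0$ reduce to $\xi=0$, $\psi'(\eta)=0$, and their Jacobian is nonsingular at both minima. The implicit function theorem continues both solutions to large $w_o$. Their Hessians are positive definite, since $\partial_\xi^2\Phi\to\infty$, the mixed derivative is bounded, and $\partial^2_\eta\Phi\to\psi''>0$. ∎

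### A.2 Proofs of Lemmas 1 and 2

The logits of $P_{01}$ and $P_{10}$ are $g_0=x-\log(1+e^y)$ and $g_1=-\log(e^x+e^y)$. With $\Delta_j=g_j(z+\delta)-g_j(z)$,
$$
\varphi=K_{P_{01}}(\Delta_0)+K_{P_{10}}(\Delta_1),\qquad K_P(\Delta)=\frac{\log(1-P+Pe^\Delta)-P\Delta}{P},\tag{A.2}
$$
where the probabilities are evaluated at $z$. We have $K_P(0)=K_P'(0)=0$, $|K_P'''|\le K_P''$ and $e^{-|\Delta|}\le K_P''(\Delta)/(1-P)\le e^{|\Delta|}$. The derivatives of $g_j$ up to order three are bounded, so Lemma 1(i) follows.

Put $a_j=\langle\nabla g_j(z),\delta\rangle$. Then $a_0=\xi-\rho\eta/P_{00}$ and $a_1=-\xi+\rho(\xi-\eta)/P_{11}$. As $P_{00}+P_{11}=1+\rho$,
$$
Q=P_{00}a_0^2+P_{11}a_1^2=(1-\rho)\xi^2+\frac{\rho^2\eta^2}{P_{00}}+\frac{\rho^2(\xi-\eta)^2}{P_{11}}.\tag{A.3}
$$
This proves (ii).

Let $|\delta|\le1$ and $\Delta_j'=\langle\nabla g_j(z+\delta),\delta\rangle$. Between $z$ and $z+\delta$, the second derivatives of $g_0$ and $g_1$ in the direction $\delta$ are bounded in absolute value by $C\rho\eta^2/P_{00}$ and $C\rho(\xi-\eta)^2/P_{11}$. In the norm $(P_{00}v_0^2+P_{11}v_1^2)^{1/2}$, the vector $a$ has length $\sqrt Q$, and by (A.3) both $\Delta$ and $\Delta'$ are within $C|\delta|\sqrt Q$ of it. Hence
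$$
\langle\nabla\varphi,\delta\rangle=\sum_jP_{jj}\{1+O(|\delta|)\}\Delta_j\Delta_j'=\{1+O(|\delta|)\}Q,
$$
which proves (iii).

In the three cases of Lemma 2, $(P_{01},P_{10},\Delta_0,\Delta_1)$ tends to
$$
(0,1-\rho,\xi-L(\eta),-\eta),\qquad(\tfrac12,\tfrac12,\xi,-\xi),\qquad(0,0,\xi-\eta,-\eta).
$$
Since $K_P\to\chi$ as $P\to0$, (A.2) gives the pointwise limits. Lemma 1(i) and the Arzelà–Ascoli theorem give convergence in $C^2$. The limits of $f=\pi P_{10}$ are immediate. ∎

### A.3 Proof of Theorem 1

Put $r_0=r_1/2$ and $\mu=p^{-1/100}$. For small $c$ and large $p$, every pair has $f\rho^2\ge p^{-1/200}$. Also $\sum_{i<j}|\delta_i+\delta_j|^2\ge(p-2)\|\delta\|_2^2$. So Lemma 1 gives, for large $p$,
$$
\nabla^2\mathcal L(\theta^*)\succeq3\mu\mathbf I,\qquad\langle\nabla\mathcal L(\theta^*+\delta),\delta\rangle\ge\mu\|\delta\|_2^2\quad\text{if }\|\delta\|_\infty\le r_0.\tag{A.4}
$$
Apply Lemma 3 with $u=p^{-0.4}$, and then Lemma 4. With probability tending to one, $B_\infty(\theta^*,c_1\mu)$ contains exactly one stationary point. It is a nondegenerate local minimum within $C\mu^{-2}p^{-0.4}\le p^{-1/4}$ of $\theta^*$.

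It remains to exclude other stationary points. Let $Z(\delta)=\langle(\nabla l-\nabla\mathcal L)(\theta^*+\delta),\delta\rangle$ for $\|\delta\|_\infty\le r_0$. This is a sum of $\binom p2$ independent centred terms bounded by $C/p$, and it is $Cp$-Lipschitz for $\|\cdot\|_\infty$. A net of mesh $1/p$ has $e^{O(p\log p)}$ points, so Hoeffding's inequality gives $\sup|Z|\le p^{0.6}$ with probability tending to one.

If $\delta$ is supported on one node, there are only $p-1$ terms, the Lipschitz constant is $C$, and the net has polynomial size. The supremum over such $\delta$ is therefore at most $p^{-0.4}$ with probability tending to one.

Let $\theta^*+\delta$ be stationary, with $\|\delta\|_\infty\le r_0$. By (A.4), $\mu\|\delta\|_2^2\le p^{0.6}$, so $p^{-1}\sum_j|\delta_j|\le p^{-0.19}$. Let $\delta^{(i)}$ agree with $\delta$ at node $i$ and vanish elsewhere. Since $\nabla_il(\theta^*+\delta)=0$, we have $|\nabla_il(\theta^*+\delta^{(i)})|\le Cp^{-0.19}$. Applying (A.4) to $\delta^{(i)}$ gives $\mu|\delta_i|^2\le Cp^{-0.19}$. Thus $\|\delta\|_\infty\le Cp^{-0.09}<c_1\mu$, and the stationary point is the one already found. ∎

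### A.4 Proof of Theorem 2

Apply Theorem 4 to the circuit of Proposition 1. Constants below may depend on the resulting classes, but not on $n$, $p$ or the small number $\varepsilon$ chosen later.

Give $\lfloor\varepsilon p\rfloor$ nodes, called probes, the true parameter $\vartheta_0$. Divide the others among the classes in proportions $m_k$, up to rounding. This defines a bounded $\theta^*$. For a set $S$ of probes, let $\theta^S-\theta^*$ equal $\bar\delta_k$ on class $k$, $q^+$ on $S$, and $q^-$ on the other probes. Stationarity in Theorem 4(i) and (iv) gives
$$
\|\nabla\mathcal L(\theta^S)\|_\infty\le C(\varepsilon+1/p).\tag{A.5}
$$

Next consider $h^\top\nabla^2\mathcal L(\theta^S)h$. By Cauchy–Schwarz, the off-diagonal blocks involving a probe contribute at most $C\sqrt\varepsilon\|h\|_2^2$ in absolute value. Up to $O(\varepsilon+1/p)$, the diagonal block of a node in class $k$ is $A_k$. That of a probe $i$ is one of the two Hessians in Theorem 4(iv), which we call $A^{(i)}$. Let $\bar h_k$ be the mean of $h$ on class $k$. Up to $O(\sqrt\varepsilon+1/p)\|h\|_2^2$, the quadratic form equals
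$$
p\,\bar h^\top\nabla^2G(\bar\delta)\bar h+\sum_k\sum_{i\in k}(h_i-\bar h_k)^\top A_k(h_i-\bar h_k)+\sum_{i\text{ probe}}h_i^\top A^{(i)}h_i.
$$
All these matrices are positive definite. Hence, for some $\mu\in(0,1]$ independent of $\varepsilon$ and $S$,
$$
\nabla^2\mathcal L(\theta^S)\succeq\{4\mu-C(\sqrt\varepsilon+1/p)\}\mathbf I.\tag{A.6}
$$

Fix a small $u\in(0,\mu)$, and then a much smaller $\varepsilon$. Lemma 3 holds at all $\theta^S$ simultaneously, except with probability $2^{\varepsilon p}Cpe^{-cpu^2}$, which is exponentially small. On this event, (A.5) and (A.6) give $\|\nabla l(\theta^S)\|_\infty\le2u$ and $\nabla^2l(\theta^S)\succeq2\mu\mathbf I$ for large $p$.

Put $r=\min(1,c_2\mu^3)/2$. If $u$ was small enough, Lemma 4 gives a local minimum $\bar\theta^S$ within $r$ of each $\theta^S$, and proves (i). These $2^{\lfloor\varepsilon p\rfloor}$ minima lie within a bounded distance of $\theta^*$ and are at mutual distance at least one. Assertion (iii) follows from Theorem 4(iii) and Proposition 1.

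Finally, $G(\bar\delta)>0$, since $F_{kk}(2\bar\delta_k)>0$ for the largest class. So $\mathcal L(\theta^S)\ge pG(\bar\delta)/2$. By Hoeffding's inequality, $l(\theta^S)-l(\theta^*)\ge pG(\bar\delta)/4$ for all $S$, except with probability $2^pe^{-cp^2}$. Convexity gives $l(\bar\theta^S)\ge l(\theta^S)-2urp$, which proves (ii) for small $u$. The argument for $\mathrm El$ is the same, without the concentration steps. ∎

### A.5 Proof of Proposition 1

We allow the label $\rho=0$ until the last step.

**Step 1: a cell.** Take vertices $0,1,2,3$. Give the edges $(0,1),(1,2),(2,3)$ weight one and labels $1/9,\,2/3,\,1/9$. Give $(0,2)$ and $(1,3)$ label zero and weight $w_0$. By (3.1), with $q_3$ fixed, the energy has a nondegenerate minimum at constant potentials.

For $z=q_0-q_3$ near zero, minimize locally over $q_1,q_2$. The implicit function theorem gives a smooth reduced energy $\Psi(z)$ with $\Psi(0)=0$, $\nabla\Psi(0)=0$ and $H=\nabla^2\Psi(0)\succ0$. For $z=(\xi,\eta)$, write
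$$
z^\top Hz=A\xi^2+B(\eta-\sigma\xi)^2,\qquad A,B>0.
$$

As $w_0\to\infty$, this form tends to the minimum of the sum of the three path forms (3.1), subject to $q_0-q_2$ and $q_1-q_3$ having first coordinate zero. Under this constraint the increments along the path are $(\xi,\eta_1),(-\xi,\eta_2),(\xi,\eta_3)$, with $\sum\eta_j=\eta$. Minimizing over the $\eta_j$ shows that $\sigma\to\frac9{10}-\frac35+\frac9{10}$. Fix $w_0$ so that $\sigma>1$.

**Step 2: closing the loop.** We find $w,\rho$ such that $F(z)=w\varphi_\rho(z)+z^\top Hz/2$ has a nondegenerate local minimum with $\eta>\xi>3$. Fix $E>2$ with $\sigma(E-2)>E-1$. For $r$ close to one and $\rho\in(0,1/2]$, put
$$
\xi=\log\frac{E(1-\rho)}{1-r},\qquad\eta=\operatorname{logit}r-\operatorname{logit}\rho.
$$
By (A.1), $\nabla\varphi_\rho(\xi,\eta)=(E-1,-g)$ with $r(E-2)\le g\le E$. Hence $d=\sigma g-(E-1)$ is at least some $d_0>0$, uniformly in $\rho$ and in $r$ close to one.

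The equations $\nabla F=0$ are equivalent to $B(\eta-\sigma\xi)=wg$ and $A\xi=wd$. With $w=A\xi/d>0$, they reduce to
$$
\eta=\xi\{\sigma+Ag/(Bd)\}.\tag{A.7}
$$
Keep $r$ fixed. At $\rho=1/2$ we have $\eta<\xi$, so the left side is the smaller. As $\rho\to0$, the left side diverges and the right side stays bounded. So (A.7) holds for some $\rho\in(0,1/2)$. At this solution $\eta>\xi\ge-\log(1-r)$, which exceeds 3 for $r$ close to one.

For any $h=(h_1,h_2)$,
$$
h^\top\nabla^2\varphi_\rho\,h=E(h_1-rh_2)^2-r(1-r)\Big(E-1-\frac1{1-\rho}\Big)h_2^2.
$$
Since $A/w=d/\xi$,
$$
w^{-1}h^\top\nabla^2F\,h\ge E(h_1-rh_2)^2+\frac{d_0}{\xi}h_1^2-E(1-r)h_2^2.
$$
The first two terms are at least $\min(E,d_0/\xi)\,r^2h_2^2/2$, and $\xi\le\log\{E/(1-r)\}$. As $(1-r)\log(1-r)\to0$, the Hessian is positive definite for $r$ close to one. Fix such an $r$, with its $\rho$ and $w$.

**Step 3: cells in series.** Join $m$ cells in series from $s$ to $t$, multiply their weights by $m$, and add an edge $(s,t)$ with weight $w$ and label $\rho$. This graph is planar. After eliminating the interior vertices of the cells, its energy is
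$$
w\varphi_\rho(z_1+\dots+z_m)+m\sum_j\Psi(z_j),\tag{A.8}
$$
where $z_j$ is the increment across cell $j$ and $\sum z_j=-q_t$.

The function $F_m(z)=w\varphi_\rho(z)+m^2\Psi(z/m)$ tends to $F$ in $C^2$ on bounded sets. For large $m$ it has a nondegenerate local minimum $z^\circ$ with both coordinates above 3. The point $z_j=z^\circ/m$ is then stationary for (A.8). In a direction $(h_j)$ with $\sum h_j=h$, the Hessian form there is
$$
h^\top\nabla^2F_m(z^\circ)h+m\sum_j(h_j-h/m)^\top\nabla^2\Psi(z^\circ/m)(h_j-h/m),
$$
which is positive definite. The Hessian in the eliminated variables is also positive definite, so the full energy has a nondegenerate local minimum.

Finally, $\varphi_\rho\to\varphi_0$ in $C^2$ on bounded sets as $\rho\to0$. The minimum therefore persists when the zero labels are replaced by a small positive number. ∎

### A.6 Proof of Theorem 3

For every $\epsilon'\in(0,1/2)$, it is NP-hard to distinguish graphs on $p$ vertices with clique number $\omega\ge p^{1-\epsilon'}$ from those with $\omega\le p^{\epsilon'}$ [10].

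Given a graph, put $k=28p^5$, $\varepsilon=1/k$ and $n=4k^2$. All pairs start at zero. A non-edge alternates between 0 and 1. An edge continues with $k$ copies of the word $0^{k+1}1^{k+2}0(10)^{k-2}$. In both cases half of the transitions start from each state. From either state, the fraction of transitions that switch is 1 for a non-edge and $(1-\varepsilon)/2$ for an edge.

Let the *gain* of a pair be $\log2-\ell_{ij}$. Half of $X^1_{i,j},\dots,X^n_{i,j}$ equal one, so the largest total gain in the $\beta$-model is zero. Hence $\mathrm{LR}/n$ is the supremum of the total gain.

Put $d=P_{01}-P_{10}$. The gain of a non-edge is
$$
\tfrac12\log\{(1-\rho)^2-d^2\}\le-(\rho+d^2)/2.
$$
Let $J=\mathrm{kl}\{(1-\varepsilon)/2,1/2\}\in[\varepsilon^2/2,\varepsilon^2/2+\varepsilon^4]$. By Pinsker's inequality, the gain of an edge is
$$
J-\tfrac12\mathrm{kl}\big(\tfrac{1-\varepsilon}2,P_{01}\big)-\tfrac12\mathrm{kl}\big(\tfrac{1-\varepsilon}2,P_{10}\big)\le J-\tfrac12\{(\rho-\varepsilon)^2+d^2\}.
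$$
So every gain is at most $\min(\varepsilon^2,\varepsilon\rho+\varepsilon^4)$.

For a lower bound, take all $\beta_{i,0}=0$. Choose a common $\beta_{i,1}$ giving $\rho=\varepsilon$ on a maximum clique, and let the other $\beta_{i,1}$ tend to $-\infty$. The total gain tends to $\binom\omega2J$.

For an upper bound, take any $\theta$ with nonnegative total gain. Every gain is then at least $-p^2\varepsilon^2/2$. Thus all pairs have $\rho,|d|\le3p\varepsilon$, and non-edges have $\rho\le p^2\varepsilon^2$. In particular $P_{10}=(1-\rho-d)/2\ge1/3$. With $u_i=e^{\beta_{i,1}}$, it follows that $u_iu_j/3\le\rho_{ij}\le u_iu_j$.

Order the nodes so that $u_1\ge u_2\ge\cdots$. Then $u_2^2\le9p\varepsilon$. Call a pair active if $\rho_{ij}\ge\varepsilon/p$. If $i,j\ge2$ form an active pair, then $u_i\ge\varepsilon/(pu_2)$, so $u_i^2\ge\varepsilon/(9p^3)$. Any two nodes satisfying this bound have $\rho\ge\varepsilon/(27p^3)>p^2\varepsilon^2$, so these nodes form a clique. There are thus at most $p+\binom\omega2$ active pairs. Each other pair gains at most $2\varepsilon^2/p$. Since $n\varepsilon^2=4$,
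$$
2\binom\omega2\le\mathrm{LR}\le8p+4\binom\omega2.
$$
For large $p$, the two cases give $\mathrm{LR}\ge p^{2-2\epsilon'}/2$ and $\mathrm{LR}\le10p$. Taking $\epsilon'=\epsilon/3$ proves both assertions. ∎

### A.7 Proof of Theorem 4

Define
$$
\gamma(z)=(2y-x)/4,\qquad M(z)=\max(0,x,y)-\min(0,x),\qquad N=M-\gamma.
$$
Then $e^{-M}/6\le f\le e^{-M}$. The function $N$ is Lipschitz and positively homogeneous, and
$$
N(z)=\tfrac{|x|}2+\max\{\tfrac{|x|}2,2\gamma(z)\}-\gamma(z)\ge\tfrac{|x|}2+|\gamma(z)|.\tag{A.9}
$$
So $N(z)$ is comparable to $|z|$. Also $N(-1,0)=3/4$ and $N(1,0)=5/4$.

**Step 1: the drawing.** Add a vertex $o$ beside the edge between $s$ and $t$, joined once to $t$ and twice to $s$. The graph remains planar, with $s$ and $t$ on a common face. Take this as the outer face. Draw the graph with polygonal arcs so that $s$ is the origin, $\gamma(t)=1$, and all other points have $0<\gamma<1$.

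By bending arcs locally, we arrange two further properties. Each circuit edge $(u,v)$ contains a horizontal segment, traversed from left to right on the way from $u$ to $v$. The edge from $o$ to $t$ leaves the position $z_o$ of $o$ in direction $(1,0)$, and the two edges to $s$ leave it in directions $(0,\pm1)$.

Choose a small $\tau_0<\gamma(z_o)$ and delete the points with $N(z_o-z)<\tau_0$. This cuts only the three initial segments at $o$, and leaves three *tips*. Then delete an open *gap* of length $\tau$ from the middle of each chosen horizontal segment. What remains consists of disjoint compact trees $T_v$, one for each circuit vertex. Put $\nu=3\tau/4$. For small $\tau$, points $z,z'$ of the trees have the following properties.

(a) If $z,z'$ lie in different trees, then $N(z-z')>\nu$, unless they are respectively the left and right ends of a gap.

(b) $N\{\pm(z+z')\}>\nu$, unless both lie in $T_s$.

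(c) $N(z_o+z)>\tau_0$. Also $N(z_o-z)>\tau_0$, except at the three tips, where equality holds.

To see (a), note that at $\tau=0$ the trees meet only at the midpoints of the segments. By compactness, if $N(z-z')\le\nu$ with $\tau$ small, both points lie on one horizontal segment, on opposite sides of its gap. The values of $N(\mp1,0)$ then give (a). Properties (b) and (c) follow from (A.9) and the construction, since $\gamma\ge0$ on the drawing and $\gamma$ is bounded away from zero outside $T_s$, uniformly in $\tau$.

**Step 2: the classes.** Choose finitely many sites on each $T_v$, including $v$ and all ends of arcs, with consecutive sites at distance at most $h_0$. A class $k$ consists of a site $z_k$ and a sign $s_k=\pm1$, and both signs are used at every site. For a large number $D$, set
$$
\vartheta_k=Ds_kz_k+b_k,\qquad m_k\propto\tilde m_k=c_ke^{Ds_k\gamma(z_k)}.
$$

Here $b_k=0$ and $c_k=1$, with two exceptions. The positive class at the left end of the gap of edge $e$ has $b_k=(0,\operatorname{logit}\rho_e)$ and $c_k=w_e/(1-\rho_e)$. The values for the negative classes at the three tips are specified in Step 4 if the hypothesis of (iv) holds. None of these values depends on $D$. From now on, constants may depend on everything except $D$, and limits are taken as $D\to\infty$.

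Put $\Lambda=e^{D\nu}$ and $W_{kk'}=\Lambda\tilde m_k\tilde m_{k'}f(\vartheta_k+\vartheta_{k'})$. Then
$$
W_{kk'}\asymp\exp\big[D\{\nu-N(s_kz_k+s_{k'}z_{k'})\}\big]\le\Lambda,\tag{A.10}
$$
and $G$ is a positive multiple of
$$
\tilde G=\frac12\sum_{k,k'}W_{kk'}\,\varphi(\delta_k+\delta_{k'};\vartheta_k+\vartheta_{k'}).
$$
There are three kinds of pairs.

- *Internal pairs* either have opposite signs and lie in one tree, or both lie in $T_s$.
- *Contact pairs* join the positive class at the left end of a gap to the negative class at its right end. Here $\vartheta_k+\vartheta_{k'}=(-D\tau,\operatorname{logit}\rho_e)$. By Lemma 2(i), $W_{kk'}\to w_e$ and $\varphi\to\varphi_{\rho_e}$.
- All other pairs have $W_{kk'}\to0$, by (a), (b) and (A.10).

Call an internal pair a *link* if it has opposite signs and equal or consecutive sites, or if it joins the positive class at the origin to itself. A link has $|\vartheta_k+\vartheta_{k'}|\le Dh_0+O(1)$. Since $\rho(z)\ge e^{-2|z|}/3$, we can fix $h_0$ as a small multiple of $\nu$ so that
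$$
W_{kk'}\,\rho(\vartheta_k+\vartheta_{k'})^2\ge c\Lambda^{3/4}\quad\text{for every link}.\tag{A.11}
$$

**Step 3: the local minimum.** Let $\mathcal V$ be the subspace of vectors with $\delta_k=s_kq_v$ for $z_k\in T_v$, where $q_s=0$. Write $\delta=\delta^\parallel+\delta^\perp$ for the corresponding orthogonal decomposition. On $\mathcal V$, we have $\delta_k+\delta_{k'}=0$ for every internal pair. Conversely, if this holds for every link, then $\delta\in\mathcal V$.

Write $\tilde G=I_D+J_D$, where $I_D\ge0$ collects the internal pairs. Then $I_D$ depends only on $\delta^\perp$, and vanishes with its gradient on $\mathcal V$. By Lemmas 1(i) and 2(i), $J_D$ converges in $C^2$ on bounded sets to a function whose restriction to $\mathcal V$ is $\mathcal E$.

Suppose that $|\delta^\perp|\le\Lambda^{-1/2}$. By Lemma 1(i) and (A.10), the Hessian of each internal term differs from its value at zero by $O(\Lambda^{1/2})$. At zero all these Hessians are positive semidefinite, and those of the links are bounded below by Lemma 1(ii) and (A.11). Hence
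$$
h^\top\nabla^2I_D(\delta)h\ge(c\Lambda^{3/4}-C\Lambda^{1/2})|h^\perp|^2.\tag{A.12}
$$

Let $\delta^\circ\in\mathcal V$ correspond to $q^\circ$. For a small fixed $r$, consider the convex set
$$
\mathcal R=\{\delta:\ |\delta^\parallel-\delta^\circ|\le r,\ |\delta^\perp|\le\Lambda^{-1/2}\}.
$$
For large $D$, nondegeneracy of $q^\circ$ gives $h^\top\nabla^2J_Dh\ge c|h^\parallel|^2-C|h^\perp|^2$ on $\mathcal R$. With (A.12), this shows that $\nabla^2\tilde G\succ0$ on $\mathcal R$.

The minimizer $\bar\delta$ of $\tilde G$ over $\mathcal R$ is interior. Indeed, if $|\delta^\perp|=\Lambda^{-1/2}$, then
$$
\tilde G(\delta)-\tilde G(\delta^\parallel)\ge c\Lambda^{-1/4}-C\Lambda^{-1/2}>0.
$$
If $|\delta^\parallel-\delta^\circ|=r$, then $\tilde G(\delta)\ge J_D(\delta)\ge\mathcal E(q^\circ)+cr^2-o(1)>\tilde G(\delta^\circ)$. This proves (i). Since $r$ can be arbitrarily small, $\bar\delta\to\delta^\circ$.

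Every class belongs to a link, so the same estimates give
$$
\sum_{k'}W_{kk'}\nabla^2\varphi(\bar\delta_k+\bar\delta_{k'};\vartheta_k+\vartheta_{k'})\succeq(c\Lambda^{3/4}-C\Lambda^{1/2})\mathbf I.
$$
The left side is a positive multiple of $A_k$, which proves (ii). The positive class at $t$ is the unique maximizer of $s_k\gamma(z_k)$. Its proportion tends to one and its error tends to $q^\circ_t$, which proves (iii).

**Step 4: the additional type.** Take $\rho_o,w_o$ from Lemma 5 with $(a_1,a_2)=-q_t^\circ$, and put $\vartheta_0=Dz_o$. Give the negative class at the tip of $T_t$ the offset $b_k=(0,\operatorname{logit}\rho_o)$. The function in (iv) is a positive multiple of
$$
\Phi_D(q)=\sum_kW_{0k}\,\varphi(q+\bar\delta_k;\vartheta_0+\vartheta_k),\qquad W_{0k}=e^{D\{\tau_0+\gamma(z_o)\}}\tilde m_kf(\vartheta_0+\vartheta_k).
$$
Here $W_{0k}\asymp\exp[D\{\tau_0-N(z_o+s_kz_k)\}]$. By (c), this tends to zero except for the negative classes at the tips.

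For these three classes, $\vartheta_0+\vartheta_k$ equals $(-Dd_1,\operatorname{logit}\rho_o)$, $(0,-Dd_2)$ and $(0,Dd_3)$, with fixed $d_j>0$. Their errors $\bar\delta_k$ tend to $-q^\circ_t$, $0$ and $0$. By Lemma 2, their weights tend to $(1-\rho_o)c_k$, $c_k/4$ and $c_k/2$. Choose the three constants $c_k$ as $1/(1-\rho_o)$, $4w_o$ and $2$.

Then $\Phi_D$ converges in $C^2$ on bounded sets to the function $\Phi$ of Lemma 5. Both local minima of $\Phi$ persist for large $D$, which proves (iv). Fixing one sufficiently large $D$ completes the proof. ∎
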